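# A short proof of global convergence for the Yao–Ning three-term conjugate gradient method

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao and Ning proved that their adaptive three-term conjugate gradient method, with Wolfe line search, satisfies $\liminf_{k\to\infty}\|g_k\|=0$ when the initial level set is bounded and the gradient is Lipschitz continuous near it. Their proof follows the multi-step argument of Gilbert and Nocedal. In this paper, a one-step estimate shows that the search directions are bounded under the same assumptions. This gives a short, direct and self-contained proof of the stronger conclusion $\sum_k\|g_k\|^4<\infty$. The proof needs no convexity, and it works with or without the nonnegative restriction on the conjugate gradient parameter. If the bounded level set is replaced by a lower bound on the objective function, the same estimate gives $\min_{k\le K}\|g_k\|=O(K^{-1/2})$.

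*Keywords:* unconstrained optimization, three-term conjugate gradient method, Wolfe line search, global convergence

*2020 MSC:* 90C30, 90C53, 65K05

## 1. Introduction

We consider the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

for a continuously differentiable, possibly nonconvex function $f$ with gradient $g$. A conjugate gradient method produces iterates

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

where the direction $d_k$ combines the current gradient with information from the preceding step. Throughout, $\|\cdot\|$ is the Euclidean norm, $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The step size $\alpha_k>0$ satisfies the Wolfe conditions [1]

$$f_k-f_{k+1}\ge-\rho\alpha_kg_k^Td_k, \tag{3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{4}$$

with fixed $0<\rho<\sigma<1$.

Perry [2] introduced a conjugate gradient direction that has the form of a quasi-Newton step. Yao and Ning [3] took a symmetric version of Perry's matrix and fitted its free parameter to the self-scaling memoryless BFGS matrix. They called the resulting algorithm NTPA. Their main result [3, Theorem 2] is that NTPA satisfies

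$$\liminf_{k\to\infty}\|g_k\|=0 \tag{5}$$

whenever the initial level set is bounded and $g$ is Lipschitz continuous in a neighborhood of it.

The proof in [3] follows Gilbert and Nocedal [4]. Assuming that (5) fails, it shows that the normalized directions change slowly and that the method has the so-called Property (∗). It then estimates products of conjugate gradient parameters over blocks of iterations, in order to find blocks with many long steps. For the final contradiction it refers to the proof of [4, Theorem 4.3]. Hager and Zhang [5] gave a more compact version of this scheme for their own method, which still uses the slow change of direction and the blocks of iterations.

A much shorter route is available when the directions satisfy a sufficient descent condition and are bounded, because Zoutendijk's argument [6] then applies at once. Yao and Ning take this route for uniformly convex functions [3, Lemma 4 and Theorem 1]. For nonconvex functions, a bound on the directions is often built into the algorithm. Recent examples are the restart test of Mohammad et al. [7] and the projected parameter of Kimiaei and Babaie-Kafaki [8]. NTPA has no explicit safeguard of this kind, and we know of no earlier proof of (5) for it that avoids the Gilbert–Nocedal scheme.

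We show that, under the assumptions of [3, Theorem 2], the directions of the unmodified algorithm are already bounded. The whole proof then consists of one elementary lemma and a telescoping sum, and it improves (5) to $\lim_{k\to\infty}\|g_k\|=0$.

Section 2 explains the idea and recalls the algorithm. Section 3 proves the convergence theorem, and then adds a separate result for functions that are bounded below but may have unbounded level sets. Since the algorithm is unchanged, we refer to [3] for numerical experiments.

## 2. Motivations and the three-term Perry method

### 2.1. Motivations

Suppose that $s_k^Ty_k>0$. Before truncation, the direction of [3] is $-Q_{k+1}g_{k+1}$, where

$$Q_{k+1}=I-t_k\frac{s_ky_k^T+y_ks_k^T}{s_k^Ty_k}+\frac{s_ks_k^T}{s_k^Ty_k}. \tag{6}$$

Written out, it is

$$-g_{k+1}+t_k\frac{g_{k+1}^Ty_k}{s_k^Ty_k}\,s_k+t_k\frac{g_{k+1}^Ts_k}{s_k^Ty_k}\,y_k-\frac{g_{k+1}^Ts_k}{s_k^Ty_k}\,s_k. \tag{7}$$

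The apparent difficulty is that $s_k^Ty_k$ may be very small when $f$ is not uniformly convex. Yao and Ning noticed that their choice of $t_k$ nevertheless bounds the third term of (7) by $\|g_{k+1}\|$; see [3, (75)]. Our observation is that *the same estimate applies to the second term*, once we estimate that vector as a whole instead of its coefficient. Only the last term remains. Its coefficient is bounded by the Wolfe condition (4), a fact already used by Hager and Zhang [5].

### 2.2. The role of the parameter

The parameter chosen in [3] is

$$t_k=\min\left\{\frac1{1+a_k},\ \frac{s_k^Ty_k}{\|y_k\|^2}\right\},\qquad a_k=\frac{\|s_k\|^2\|y_k\|^2}{(s_k^Ty_k)^2}. \tag{8}$$

Since $a_k\ge1$ and $2\sqrt{a_k}\le1+a_k$, it satisfies

$$0<t_k\le\frac12,\qquad t_k\frac{\|s_k\|\|y_k\|}{s_k^Ty_k}\le\frac12,\qquad t_k\|y_k\|^2\le s_k^Ty_k. \tag{9}$$

No other property of $t_k$ will be used.

### 2.3. The algorithm

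Put

$$\beta_k=\frac{t_kg_{k+1}^Ty_k-g_{k+1}^Ts_k}{d_k^Ty_k},\qquad \beta_k^+=\max\{\beta_k,0\},\qquad \delta_k=t_k\frac{g_{k+1}^Ts_k}{s_k^Ty_k}. \tag{10}$$

**Algorithm 1** (NTPA [3], with zero stopping tolerance).

- *Step 1:* Choose $x_1\in\mathbb R^n$, and put $d_1=-g_1$ and $k=1$.
- *Step 2:* If $g_k=0$, stop. Otherwise take any $\alpha_k>0$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies (3) and (4).
- *Step 3:* Using (8) and (10), put

$$d_{k+1}=-g_{k+1}+\beta_k^+d_k+\delta_ky_k. \tag{11}$$

- *Step 4:* Increase $k$ by one and return to Step 2.

## 3. Convergence analysis

A finite run ends at a stationary point, so we consider an infinite run, in which $g_k\ne0$ for every $k$. The hypotheses are those of [3].

**Assumption 1.**

1. The level set $\Gamma=\{x: f(x)\le f_1\}$ is bounded, say $\|x\|\le B$ on $\Gamma$.
2. There is $L>0$ such that, for all $x,z$ in a neighborhood of $\Gamma$,

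$$\|g(x)-g(z)\|\le L\|x-z\|. \tag{12}$$

By part 1 and continuity, $f_*=\inf f$ is finite.

The following lemma does not use Assumption 1. Its last computation is the descent estimate [3, (34)], written as a completed square. That estimate concerns the untruncated direction, so we also check the case $\beta_k<0$.

**Lemma 1.** *In Algorithm 1, for every $k\ge1$ we have $s_k^Ty_k>0$ and*

$$-g_k^Td_k\ge\tfrac12\|g_k\|^2, \tag{13}$$

$$\|d_{k+1}\|\le2\|g_{k+1}\|+\frac{\|s_k\|}{1-\sigma}. \tag{14}$$

**Proof.** Inequality (13) holds for $k=1$. Assuming it for $k$, we prove the other two assertions for $k$, and then (13) for $k+1$. Write $g,s,y,t$ for $g_{k+1},s_k,y_k,t_k$.

By (4) and (13),

$$d_k^Ty\ge(1-\sigma)|g_k^Td_k|>0. \tag{15}$$

Thus $s^Ty>0$, so Step 3 is well defined and (9) holds. Moreover, the number

$$\theta:=\frac{g^Ts}{s^Ty}=1-\frac{|g_k^Td_k|}{d_k^Ty}$$

is a difference of two numbers in $[0,\frac1{1-\sigma}]$, so $|\theta|\le\frac1{1-\sigma}$.

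Since $d_k/(d_k^Ty)=s/(s^Ty)$, the Cauchy–Schwarz inequality and the middle bound in (9) give

$$\|\delta_ky\|\le\tfrac12\|g\|,\qquad \|\beta_kd_k\|=\Big\|t\frac{g^Ty}{s^Ty}\,s-\theta s\Big\|\le\tfrac12\|g\|+\frac{\|s\|}{1-\sigma}. \tag{16}$$

As $0\le\beta_k^+\le|\beta_k|$, this proves (14).

If $\beta_k<0$, then $d_{k+1}=-g+\delta_ky$, and the first bound in (16) gives $-g^Td_{k+1}\ge\frac12\|g\|^2$. Otherwise $d_{k+1}$ is the vector (7), and the two outer bounds in (9) give

$$-g^Td_{k+1}=\|g\|^2-2t\theta\,g^Ty+\theta^2s^Ty\ \ge\ (1-t)\|g\|^2+t\|g-\theta y\|^2\ \ge\ \tfrac12\|g\|^2 .$$

This completes the induction. ∎

The main theorem now follows from Zoutendijk's classical estimate [6], whose derivation we include.

**Theorem 1.** *Under Assumption 1, the iterates of Algorithm 1 satisfy*

$$\sum_{k\ge1}\|g_k\|^4<\infty .$$

*In particular, $\lim_{k\to\infty}\|g_k\|=0$, and (5) holds.*

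**Proof.** By (3) and (13), all iterates lie in $\Gamma$. By (13), (15) and (12),

$$\frac{1-\sigma}2\|g_k\|^2\le d_k^Ty_k\le L\alpha_k\|d_k\|^2 .$$

Hence (3) and (13) give

$$f_k-f_{k+1}\ \ge\ \frac\rho2\,\alpha_k\|g_k\|^2\ \ge\ \frac{\rho(1-\sigma)}{4L}\,\frac{\|g_k\|^4}{\|d_k\|^2}. \tag{17}$$

Since $\|s_k\|\le2B$ and $\|g_k\|\le\|g_1\|+2LB$, inequality (14) shows that $\|d_k\|\le M$ for some constant $M$. Summing (17), we obtain

$$\sum_{k\ge1}\|g_k\|^4\le\frac{4LM^2}{\rho(1-\sigma)}\,(f_1-f_*)<\infty. \qquad ∎$$

This completes the proof of [3, Theorem 2]. The rest of the section records two by-products.

**Remark 1.** Lemma 1 and Theorem 1 remain true if $\beta_k^+$ is replaced by $\beta_k$ in (11). The direction is then always (7), and neither (16) nor the last display in the proof of Lemma 1 uses the sign of $\beta_k$. Thus [3, Theorem 1], which asserts $\|g_k\|\to0$ for the untruncated method under Assumption 1 and uniform convexity, holds under Assumption 1 alone.

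In [3], the first part of Assumption 1 is described in words as a lower bound on $f$, and is then specified as $\|x\|\le B$ on $\Gamma$. The next theorem shows that (5) also holds under the weaker, verbal reading, and it supplies a rate. The proof applies the arithmetic–geometric mean inequality to a telescoping product, a device familiar from Powell's analysis of the BFGS method [9].

**Theorem 2.** *Suppose that $f_*=\inf f$ is finite and that part 2 of Assumption 1 holds. Then, for every $K\ge1$, the iterates of Algorithm 1 satisfy*

$$\min_{1\le k\le K+1}\|g_k\|^2\le\frac{8(8L+1)(f_1-f_*)}{\rho(1-\sigma)K}. \tag{18}$$

*In particular, (5) holds.*

**Proof.** The derivation of (17) did not use the boundedness of $\Gamma$. Put

$$\gamma=\min_{1\le k\le K+1}\|g_k\|,\qquad r_k=\frac{\|d_k\|}{\|g_k\|},\qquad u_k=\frac{f_k-f_{k+1}}{\rho(1-\sigma)\gamma^2}.$$

Then $r_1=1$, and $r_k\ge\frac12$ by (13). For $k\le K$, the two lower bounds in (17) give

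$$\frac{\alpha_k\|g_k\|}{(1-\sigma)\|g_{k+1}\|}\le\frac{\alpha_k\|g_k\|^2}{(1-\sigma)\gamma^2}\le2u_k,\qquad \frac1{r_k^2}\le4Lu_k .$$

Divide (14) by $r_k\|g_{k+1}\|$, and use $\|s_k\|=\alpha_kr_k\|g_k\|$ and $z\le\frac14+z^2$. This yields

$$\frac{r_{k+1}}{r_k}\le\frac2{r_k}+2u_k\le\frac14+\frac4{r_k^2}+2u_k\le\frac14+(16L+2)u_k .$$

By the arithmetic–geometric mean inequality,

$$\frac12\le r_{K+1}^{1/K}\le\frac1K\sum_{k=1}^K\frac{r_{k+1}}{r_k}\le\frac14+\frac{(16L+2)(f_1-f_*)}{\rho(1-\sigma)\gamma^2K}.$$

Rearranging gives (18). Since no $g_k$ vanishes, letting $K\to\infty$ gives (5). ∎
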